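\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bz}{\overline{z}}
\newcommand{\tvar}{\mathrm{TVaR}^{-}}

\begin{document}

\title{Optimal Management of DC Pension Plan with a Continuum of Tail VaR Constraints, S-shaped Utility and Probability Weighting of Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

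\begin{abstract}
This paper studies a defined-contribution pension member who invests in a complete market with a log-normal pricing kernel. His terminal surplus must stay above a floor, have at least the tail Value at Risk (tail VaR) of a given benchmark at every confidence level, and satisfy $n$ further tail VaR constraints. We show that, above the minimal budget, the optimal surplus is an explicit upper envelope of capped payoffs in two cases: strictly concave utility with any continuous, strictly increasing probability weighting and any $n$, and S-shaped utility with no weighting and $n=0$. The only unknowns are $n+1$ Lagrange multipliers. If the problem is well-posed, the solution is unique in these cases, and it exists exactly for the feasible budgets up to a possibly infinite threshold. Under a stronger integrability condition, the full model, with S-shaped utility, weighting of gains and any $n$, reduces to this formula and a maximization over at most $n+1$ real parameters.
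\end{abstract}

\section{Introduction}

In a defined-contribution (DC) pension plan, a poor investment result is paid for by the member. Two kinds of protection are therefore common. A portfolio insurance (PI) constraint puts a floor under the retirement benefit, and a risk constraint restricts the distribution above the floor. Basak and Shapiro \cite{BS01} show that a Value at Risk (VaR) constraint can deepen the worst losses, which has drawn attention to tail VaR (TVaR). Wei \cite{W18,W21} solves concave expected utility problems under weighted VaR and TVaR constraints.

Mi, Xu and Yang \cite{MXY23} combine a PI constraint with one TVaR constraint in a DC plan exposed to inflation. For concave expected utility, their main results (Theorems 4.3 and 4.4) provide two Lagrange multipliers and an optimal surplus with four regions. They leave two questions open. One is probability weighting, for which their Remark 4.3 regards an analytical solution as intractable. The other is S-shaped utility.

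Several neighbouring problems have been studied. Rank-dependent utility is treated under VaR and PI constraints by Mi and Xu \cite{MX23}, and under a variance constraint by Chen and Xu \cite{CX26}. Non-concave utilities are treated under a VaR-type constraint by Dong and Zheng \cite{DZ20} and, with weighting, by Liu, Liu and Shen \cite{LLS26}. Zhang \cite{Z23} solves the non-concave problem of a surplus-driven company under one TVaR constraint. Armstrong and Brigo \cite{AB19} show that, without a floor, one such constraint may fail to restrain an S-shaped investor at all.

A stronger protection is to require, at \emph{every} confidence level, at least the TVaR of a benchmark such as the default fund. This is second-order stochastic dominance. For concave expected utility, Wang and Xia \cite[Theorem 5.10]{WX21} characterize the optimum by a complementarity system for an unknown function, which they solve under additional hypotheses on the utility, the pricing kernel and the benchmark. Hu and Liu \cite[Section 4.1]{HL25} note that no general expression is available beyond those cases. For S-shaped utility they solve the first-order dominance problem, and give an algorithm that produces suboptimal solutions of the second-order one.

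In this paper we impose a floor, dominance over a benchmark and $n$ further TVaR constraints together. We obtain three results.

First, for strictly concave utility and any continuous, strictly increasing weighting, the optimal quantile of the surplus in excess of the floor is, above the minimal budget,
\[
G^*=\sup_{\theta\ge0}\ \min\{G_\theta,\,c(\theta)\}.
\]
Here $G_\theta$ is the usual quantile solution after the marginal price of wealth has been lowered by $\theta$ in every state. The cap $c(\theta)$ is the wealth level at which $G_\theta$ violates dominance the most, and $c(0)=\infty$. Both are computed directly from the data and $n+1$ multipliers, so no equation for an unknown function remains. The special case with no benchmark and $n=1$ answers the first question of \cite{MXY23}. The special case with no weighting and $n=0$ solves the problem of \cite{WX21}, in the presence of a floor, for every benchmark of finite cost.

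Second, the same formula, with a suitable $G_\theta$, gives the unique optimum for S-shaped utility with no weighting and $n=0$. This solves the second-order problem of \cite{HL25} for benchmarks that are bounded below and a log-normal kernel. In both cases we assume only well-posedness, and show that an optimum exists exactly for the feasible budgets up to a threshold (Theorem \ref{main}).

Third, under an integrability condition that makes the threshold infinite, the remaining cases of our model reduce to the formula and a maximization over at most $n+1$ real parameters (Theorem \ref{general}). For the second question of \cite{MXY23}, one parameter suffices. We do not treat weighting of losses, or wealth that is unbounded below.

Our argument builds on several known ideas. The envelope that defines $G_\theta$ is due to Xia and Zhou \cite{XZ16} and Xu \cite{X16}. For S-shaped utility, $G_0$ is the first-order solution of \cite{HL25} for a truncated benchmark. That the multiplier of a dominance constraint is a concave utility goes back to Dentcheva and Ruszczy\'nski \cite{DR03}. We construct its derivative one level set at a time, as in isotonic regression \cite{BBBB72}, and we work with the inverse of the monotone unknown, as in \cite{NS07}. Related problems with majorization constraints are solved by ironing in mechanism design; see \cite{KMS21} and the work of Kang and Watt discussed in \cite[Section 7]{Iron26}. The two reductions in Theorem \ref{general} adapt the auxiliary variable of Rockafellar and Uryasev \cite{RU00} and the separation of gains from losses of Jin and Zhou \cite{JZ08}.

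Section \ref{sec:model} describes the model, and Section \ref{sec:static} turns it into a quantile problem. Section \ref{sec:solution} solves that problem and recovers the optimal strategy. Section \ref{sec:examples} works out three examples, and Section \ref{sec:end} concludes.

\section{Problem formulation}\label{sec:model}

The market and the plan are those of \cite{MXY23}. The preferences and the constraints are more general.

\subsection{Financial market}

Let $W$ be a two-dimensional Brownian motion with its augmented natural filtration. Cash earns the constant rate $r_0$. An inflation-linked bond and a stock follow geometric Brownian motions, with invertible volatility matrix $\sigma$ and market price of risk $\xi\ne0$. The pricing kernel is
\[
\rho(t)=\exp\big(-r_0t-\tfrac12\|\xi\|^2t-\xi^\top W(t)\big).
\]
Let $T$ be the retirement date, let $F_\rho$ be the distribution function of $\rho=\rho(T)$, and put
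\[
q(z)=F_\rho^{-1}(1-z),\qquad \Pi(s)=\int_{1-s}^1q(z)\dd z .
\]
The function $q$ is positive, continuous, strictly decreasing and integrable, with $q(1-)=0$. Hence $\Pi$ is continuous, increasing and strictly convex on $[0,1]$, with $\Pi'(0)=0$.

\subsection{DC pension plan}

The member contributes at rate $A(t)$ until $T$, and needs an income $a(t)$ from $T$ to a fixed date $T'$. Both are geometric Brownian motions, with volatility vectors $\sigma_D$ and $\sigma_L$. If $\pi(t)$ is the vector of amounts held in the risky assets, his wealth satisfies
\[
\mathrm{d}X(t)=(r_0X(t)+A(t))\dd t+\pi(t)^\top\sigma(\xi\dd t+\mathrm{d}W(t)),\qquad X(0)=x_0 .
\]
The surplus is $Z=X+D-L$, where
\[
D(t)=\E_t\Big[\int_t^T\frac{\rho(s)}{\rho(t)}A(s)\dd s\Big],\qquad
L(t)=\E_t\Big[\int_T^{T'}\frac{\rho(s)}{\rho(t)}a(s)\dd s\Big].
\]
A progressively measurable $\pi$ is admissible if $\int_0^T\|\pi\|^2\dd t<\infty$ a.s.\ and $Z\ge0$. We fix a floor $\ell\ge0$ and write $Y=Z(T)-\ell$.

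The member has a reference point $r\ge0$ and a utility $u:[0,\infty)\to[0,\infty)$. We assume that $u$ is continuous, nondecreasing, convex on $[0,r]$ and strictly concave on $[r,\infty)$, with $u(0)=0$ and $u'(\infty)=0$. Throughout, $u'$ is the right derivative. Gains are weighted by a continuous, strictly increasing function $w$ from $[0,1]$ onto $[0,1]$. The objective is
\[
\cU(Y)=\E[u(Y\wedge r)]+\int_0^\infty w\big(\bp(u(Y)-u(r)>t)\big)\dd t .
\]
This is rank-dependent utility if $r=0$, and expected utility if $w$ is the identity.

For a random variable $Y$ with left-continuous quantile function $G$, let $\tvar_\alpha(Y)=\frac1\alpha\int_0^\alpha G$. Fix a benchmark $B\ge0$ whose quantile function $b$ satisfies $\int_0^1bq<\infty$. Fix also $n\ge0$, levels $\alpha_i\in(0,1)$ and bounds $\kappa_i\ge0$. The problem is
\begin{equation}\label{dyn}
\begin{split}
\sup_{\pi\text{ admissible}}\quad&\cU(Y)\\
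\text{s.t.}\quad&Y\ge0,\\
&\tvar_\alpha(Y)\ge\tvar_\alpha(B)\quad\text{for all }\alpha\in(0,1),\\
&\tvar_{\alpha_i}(Y)\ge\kappa_i,\quad i=1,\dots,n.
\end{split}
\end{equation}
The problem of \cite{MXY23} with utility $U$ is obtained by taking $r=0$, $w(s)=s$, $B=0$, $n=1$ and $u(x)=U(x+\ell)-U(\ell)$.

\section{Martingale method and quantile formulation}\label{sec:static}

\subsection{The static problem}

As shown in \cite[Section 3.1]{MXY23},
\begin{equation}\label{dZ}
\mathrm{d}Z=r_0Z\dd t+(\sigma^\top\pi+\sigma_DD-\sigma_LL)^\top(\xi\dd t+\mathrm{d}W).
\end{equation}
Thus $\rho(t)Z(t)$ is a nonnegative local martingale, and
\[
\E[\rho Y]\le\bz:=Z(0)-\ell\,\E[\rho].
\]
Conversely, by martingale representation, every $\mathcal F_T$-measurable $Y\ge0$ with $\E[\rho Y]=\bz$ is produced by an admissible strategy. Unspent money can be added to $Y$ as a constant. So it suffices to optimize over $Y$ under the budget constraint.

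\subsection{Quantile formulation}

Let $\cG$ be the set of nondecreasing, left-continuous $G:(0,1)\to[0,\infty)$ with finite cost $C(G):=\int_0^1Gq$. We identify monotone functions that agree almost everywhere. Put
\[
K_G(\alpha)=\int_0^\alpha G(z)\dd z,\qquad S_G(x)=|\{z:G(z)>x\}|,
\]
where $|\cdot|$ is Lebesgue measure. In terms of the survival function $S=S_G$,
\begin{equation}\label{layer}
\begin{gathered}
\cU(G)=\int_0^ru'S\dd x+\int_r^\infty u'\,w(S)\dd x,\\
C(G)=\int_0^\infty\Pi(S)\dd x,\qquad K_G(\alpha)=\int_0^\infty(S-1+\alpha)^+\dd x .
\end{gathered}
\end{equation}
Since $\int_0^xS=\int_0^1G\wedge x$, we also have
\begin{equation}\label{conj}
\int_0^xS=\inf_{0<\alpha<1}\{K_G(\alpha)+(1-\alpha)x\},\qquad
K_G(\alpha)=\sup_{x\ge0}\Big\{\int_0^xS-(1-\alpha)x\Big\}.
\end{equation}
Therefore $K_G\ge K_b$ on $(0,1)$ if and only if
\begin{equation}\label{dom}
\int_0^xS\ge\int_0^xS_b\quad\text{for all }x\ge0 .
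\end{equation}
We call any nonincreasing $S:(0,\infty)\to[0,1]$ that satisfies \eqref{dom} \emph{dominant}.

With $\cG_b=\{G\in\cG:K_G\ge K_b\}$ and $k_i=\alpha_i\kappa_i$, the quantile problem is
\begin{equation}\label{Q}
\sup_{G\in\cG_b}\ \cU(G)\quad\text{s.t.}\quad C(G)\le\bz,\qquad K_G(\alpha_i)\ge k_i,\quad i=1,\dots,n.
\end{equation}
It is linked to \eqref{dyn} by the rearrangement inequality \cite[Appendix B]{JZ08}: if $Y\ge0$ has quantile function $G$ and $\E[\rho Y]<\infty$, then $\E[\rho Y]\ge C(G)$, with equality if and only if $Y=G(1-F_\rho(\rho))$ a.s.

\subsection{Feasibility and well-posedness of \eqref{Q}}

For $\nu>0$ let $V(\nu)=\sup_{G\in\cG}\{\cU(G)-\nu C(G)\}$. The following assumption is in force from now on.

\begin{assumption}\label{ass}
The number $\nu_0:=\inf\{\nu>0:V(\nu)<\infty\}$ is finite.
\end{assumption}

It makes $\cU$ bounded on sets of bounded cost. In the setting of \cite{MXY23}, it follows from Assumption 3.1 and Lemma 3.1 of that paper. It can be tested as follows.

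\begin{lemma}\label{test}
For $x>r$ let $H_\nu(x)=\max_{0\le s\le1}\{u'(x)w(s)-\nu\Pi(s)\}\ge0$. Then $V(\nu)<\infty$ if and only if $\int_r^\infty H_\nu<\infty$.
\end{lemma}
\begin{proof}
By \eqref{layer}, $V(\nu)\le u(r)+\int_r^\infty H_\nu$. The smallest maximizer $s(x)$ in $H_\nu(x)$ is nonincreasing, because $u'$ is decreasing on $(r,\infty)$. The survival function equal to $1$ on $(0,r]$, to $s(x)$ on $(r,N)$ and to $0$ afterwards gives $V(\nu)\ge u(r)-\nu r\Pi(1)+\int_r^NH_\nu$ for every $N>r$.
\end{proof}

\begin{remark}
We have $\nu_0=0$ if $u(x)=O(x^{\beta_1})$ at infinity and $w(s)=O(s^{\beta_2})$ at zero, with $0<\beta_1<\beta_2\le1$. Indeed, $x\Pi(S_G(x))\le C(G)$, and $\Pi(s)/s^{1+\ep}$ is bounded away from zero for each $\ep>0$. Inserting the resulting bound on $S_G$ into \eqref{layer} gives $\cU(G)\le\mathrm{const}\cdot(1+C(G)^{\beta_1})$.
\end{remark}

\begin{lemma}\label{compact}
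Every sequence in $\cG$ with bounded cost has a subsequence $(G_j)$ that converges a.e.\ to some $G\in\cG$, and such that $S_{G_j}\to S_G$ a.e., $K_{G_j}\to K_G$ on $(0,1)$, and
\[
d:=\lim_jC(G_j)-C(G)\ge0,\qquad \limsup_j\cU(G_j)\le\cU(G)+\nu_0d .
\]
\end{lemma}
\begin{proof}
We have $G_j(z)\le C(G_j)/\Pi(1-z)$. Helly's theorem gives a subsequence that converges a.e., and we may assume that its costs converge. The survival functions converge off the atoms of $G$, and $K_{G_j}\to K_G$ by bounded convergence. Fatou's lemma gives $d\ge0$.

Let $\nu>\nu_0$. The integrand of $\cU-\nu C$ in \eqref{layer} is at most $u'$ on $(0,r)$ and at most $H_\nu$ on $(r,\infty)$. By Lemma \ref{test} and Fatou's lemma, $\limsup_j\cU(G_j)\le\cU(G)+\nu d$. Now let $\nu\downarrow\nu_0$.
\end{proof}

Let $R$ be the infimum of $C(G)$ over those $G\in\cG_b$ with $K_G(\alpha_i)\ge k_i$ for all $i$. It is finite, since $b$ plus a large constant qualifies.

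\begin{lemma}\label{feas}
\begin{enumerate}
\item[(i)] Problem \eqref{Q} is feasible if and only if $\bz\ge R$. It has an optimal solution if $\bz=R$, and also if $\bz>R$ and $\nu_0=0$.
\item[(ii)] Every optimal solution has cost $\bz$.
\item[(iii)] If $n=0$, then $R=C(b)$, and $b$ is the only feasible solution at $\bz=R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Lemma \ref{compact}, the infimum $R$ is attained. Apply the same lemma to a maximizing sequence, noting that $d=0$ when $\bz=R$.

(ii) Adding $(r+1)\mathbf 1_{(1-\ep,1)}$ to $G$ strictly increases $\cU$ and costs $(r+1)\Pi(\ep)$.

(iii) By Tonelli's theorem, $C(G)=\int_0^1K_G\dd(-q)$, and the measure $\mathrm{d}(-q)$ charges every interval.
\end{proof}

\section{Quantile optimization and optimal solution}\label{sec:solution}

In Sections \ref{sec:cand}--\ref{sec:mult} we assume that one of the following holds.
\begin{itemize}
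\item \textbf{Case I:} $r=0$, with arbitrary $w$ and $n$.
\item \textbf{Case II:} $r>0$, $w(s)=s$ and $n=0$.
\end{itemize}
All other cases are reduced to these in Section \ref{sec:rest}.

\subsection{The auxiliary problem and its candidate solution}\label{sec:cand}

Fix $\nu>0$ and $\lambda\in[0,\infty)^n$. Define
\[
P(s)=\nu\Pi(s)-\sum_{i=1}^n\lambda_i(s-1+\alpha_i)^+,\qquad h(x,s)=u'(x)w(s)-P(s).
\]
The auxiliary problem keeps the benchmark constraint and prices the others:
\begin{equation}\label{aux}
\sup_{G\in\cG_b}J(G),\qquad
J(G):=\cU(G)-\nu C(G)+\sum_i\lambda_iK_G(\alpha_i)=\int_0^\infty h(x,S_G(x))\dd x .
\end{equation}
The integral converges absolutely for $G\in\cG$. We build a candidate in three steps.

First, for $\theta\ge0$, let $\delta_\theta$ be the convex envelope on $[0,1]$ of $t\mapsto P(w^{-1}(t))-\theta w^{-1}(t)$. Using its right derivative, put $\eta_\theta(z)=\delta_\theta'(w(1-z))$ and
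\begin{equation}\label{Gtheta}
G_\theta(z)=\text{the smallest maximizer of }u(x)-\eta_\theta(z)x\text{ over }x\ge b(z)\wedge r,
\end{equation}
with $G_\theta(z)=\infty$ if $\eta_\theta(z)\le0$. Let $I(y)=\inf\{x\ge r:u'(x)\le y\}$, with $\inf\emptyset=\infty$. In Case I we have $G_\theta=I(\eta_\theta)$, and in Case II we have $\eta_\theta=\nu q-\theta$. Write $S_\theta$ for the survival function of $G_\theta$, and put $S_\infty\equiv1$.

Second, measure the violation of \eqref{dom} by
\[
\Delta_\theta(x)=\int_0^x(S_b-S_\theta)=\int_0^1(b\wedge x-G_\theta\wedge x)\dd z .
\]
Set $c(0)=\infty$ and, for $\theta>0$,
\begin{equation}\label{cap}
c(\theta)=\text{the smallest maximizer of }\Delta_\theta\text{ on }[0,\infty).
\end{equation}

Third, put
\begin{equation}\label{Gstar}
G^*_{\nu,\lambda}(z)=\sup_{\theta\ge0}\ \min\{G_\theta(z),c(\theta)\}.
\end{equation}
We write $G^*$ for this function and $S^*$ for its survival function.

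For $x>r$, let $M(x,\theta)$ be the set of maximizers of $s\mapsto h(x,s)+\theta s$ on $[0,1]$, and let $s_\theta(x)=\min M(x,\theta)$. In Case II,
\begin{equation}\label{stheta}
s_\theta(x)=F_\rho\big((u'(x)+\theta)/\nu\big),
\end{equation}
which is continuous in $\theta$ and strictly decreasing in $x$.

\begin{lemma}\label{family}
\begin{enumerate}
\item[(i)] Each $G_\theta$ is nondecreasing. For $x>0$, $S_\theta(x)$ is nondecreasing in $\theta$ and tends to $1$ as $\theta\to\infty$. If $\theta>0$, then $\inf_xS_\theta(x)>0$.
\item[(ii)] In Case I, $S_\theta=s_\theta$. In Case II, the number $p_\theta=|\{G_\theta\ge r\}|$ satisfies $p_\theta>0$ and $p_\theta\ge S_b(r)$, and
\[
S_\theta=S_b\vee p_\theta\ \text{ on }(0,r),\qquad S_\theta=s_\theta\wedge p_\theta\ \text{ on }(r,\infty).
\]
\item[(iii)] Let $\psi:(0,\infty)\to[0,\infty]$ be nonincreasing. For all but countably many $x$ with $\psi(x)<\infty$, the map $\theta\mapsto S_\theta(x)$ is continuous at $\psi(x)$ and, if $x>r$, the set $M(x,\psi(x))$ is a singleton.
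\end{enumerate}
\end{lemma}
\begin{proof}
Let $r<x\le x'$ and $\theta\ge\theta'$, with $(x,\theta)\ne(x',\theta')$. Take $s\in M(x,\theta)$ and $s'\in M(x',\theta')$. Adding the two optimality inequalities gives
\[
(u'(x)-u'(x'))(w(s)-w(s'))+(\theta-\theta')(s-s')\ge0,
\]
so $s\ge s'$. In particular, the convex hulls of the sets $M(x,\psi(x))$ have disjoint interiors. Hence only countably many of these sets are not singletons.

\emph{Case I.} The function $G_\theta$ is nondecreasing because $\eta_\theta$ is nonincreasing. A continuous function on $[0,1]$ and its concave envelope have the same smallest maximizer. Thus $w(s_\theta(x))$ is the smallest maximizer of $u'(x)t-\delta_\theta(t)$, and
\[
s_\theta(x)>1-z\iff\eta_\theta(z)<u'(x)\iff G_\theta(z)>x .
\]
This proves (ii), and monotonicity in $\theta$ follows from the first paragraph. Since $h(x,\cdot)$ is bounded, $s_\theta(x)\to1$ as $\theta\to\infty$. The comparison above, with $0$ in place of $u'(x')$, shows that $s_\theta(x)$ is at least any maximizer of $\theta s-P(s)$. Such a maximizer is positive for $\theta>0$, because $P'(0)=0$. Finally, $M(x,\cdot)$ has a closed graph, so $\theta\mapsto s_\theta(x)$ is continuous wherever $M(x,\theta)$ is a singleton.

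\emph{Case II.} Suppose $\eta>\eta'>0$ and $\beta\le\beta'$. Let $x$ maximize $u(x)-\eta x$ over $[\beta,\infty)$, and let $x'$ do the same for $(\eta',\beta')$. If $x>x'$, both points are feasible in both problems, which gives the contradiction $(\eta-\eta')(x-x')\le0$. So $x\le x'$. Hence $G_\theta(z)$ is nondecreasing in $z$ and in $\theta$. Moreover, for fixed $\theta$, the maximizer in \eqref{Gtheta} is unique for all but countably many $z$ with $\eta_\theta(z)>0$. The rest of (i) follows from $S_\theta(x)\ge|\{\eta_\theta\le0\}|=F_\rho(\theta/\nu)$.

Where $G_\theta\ge r$, we have $G_\theta=I(\eta_\theta)$. Elsewhere $G_\theta=b<r$, by convexity of $u$ on $[0,r]$. The set $\{G_\theta\ge r\}$ contains $\{b\ge r\}$. It also contains every $z$ with $(r+1)\eta_\theta(z)<u(r+1)-u(r)$, hence every $z$ near $1$. This gives (ii), since all the level sets involved are intervals ending at $1$.

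If $\theta_j\to\theta$, uniqueness of the maximizer gives $G_{\theta_j}\to G_\theta$ a.e. Thus $S_{\theta_j}(x)\to S_\theta(x)$ unless $x$ is an atom of $G_\theta$. A finite atom of $G_\theta$ is $r$, an atom of $b$, or a kink of $u$. These points form a countable set that does not depend on $\theta$, which proves (iii).
\end{proof}

For $\theta>0$, part (i) shows that $\Delta_\theta(x)\to-\infty$ as $x\to\infty$, so $c(\theta)$ is well defined and finite. The increments of $\Delta_\theta$ are nonincreasing in $\theta$, so $c$ is nonincreasing. From now on, let
\[
\psi(x)=\sup\{\theta\ge0:c(\theta)>x\},\qquad c_\infty=\lim_{\theta\to\infty}c(\theta).
\]
The function $\psi$ is nonincreasing, infinite on $(0,c_\infty)$ and finite on $(c_\infty,\infty)$. It will serve as the multiplier of \eqref{dom}. By \eqref{Gstar} and Lemma \ref{family},
\begin{equation}\label{Sstar}
S^*(x)=\sup\{S_\theta(x):c(\theta)>x\}=S_{\psi(x)}(x)\quad\text{for a.e. }x .
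\end{equation}

The next lemma is the key step. It shows that the caps, although chosen separately for each $\theta$, together give feasibility and complementary slackness.

\begin{lemma}\label{touch}
The function $S^*$ is dominant, and \eqref{dom} holds for it with equality at $x=c(\theta)$ for every $\theta>0$. Every dominant function equals $1$ on $(0,c_\infty)$.
\end{lemma}
\begin{proof}
Letting $\theta\to\infty$ in $\Delta_\theta(c(\theta))\ge0$ gives $\int_0^{c_\infty}(S_b-1)\ge0$. So $S_b$, and with it every dominant function, equals $1$ on $(0,c_\infty)$. So does $S^*$, by \eqref{Sstar}.

Fix $\ep>0$ and put $c_j=c(j\ep)$ for $j\ge0$. On $(c_{j+1},c_j)$ we have $j\ep\le\psi\le(j+1)\ep$. As $c_{j+1}$ maximizes $\Delta_{(j+1)\ep}$, every finite $y\in[c_{j+1},c_j]$ satisfies
\[
\int_{c_{j+1}}^yS_b\le\int_{c_{j+1}}^yS_{(j+1)\ep}\le\int_{c_{j+1}}^yS_{\psi(x)+\ep}(x)\dd x .
\]
For $j\ge1$, as $c_j$ maximizes $\Delta_{j\ep}$,
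\[
\int_{c_{j+1}}^{c_j}S_b\ge\int_{c_{j+1}}^{c_j}S_{j\ep}\ge\int_{c_{j+1}}^{c_j}S_{\psi(x)-\ep}(x)\dd x .
\]
Summing over $j$, we obtain, for all $y>c_\infty$ and all integers $N\ge1$,
\[
\int_{c_\infty}^yS_b\le\int_{c_\infty}^yS_{\psi(x)+\ep}(x)\dd x,\qquad
\int_{c_\infty}^{c(N\ep)}S_b\ge\int_{c_\infty}^{c(N\ep)}S_{\psi(x)-\ep}(x)\dd x .
\]
Take $\ep=\theta/N$ and let $N\to\infty$. Both integrands on the right tend to $S^*$ a.e., by Lemma \ref{family}(iii). Bounded convergence completes the proof.
\end{proof}

\subsection{Optimality of the candidate}

Two lemmas deal with the convex part of $u$. The first explains the lower bound $b\wedge r$ in \eqref{Gtheta}. It does not involve $w$.

\begin{lemma}\label{loss}
Let $r>0$ and let $S$ be dominant. There is $p\in[0,1]$ with $p\ge S(r+)$ and $p\ge S_b(r)$ such that the function $\widetilde S$, equal to $S_b\vee p$ on $(0,r]$ and to $S$ on $(r,\infty)$, is dominant and satisfies
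\[
\int_0^ru'\widetilde S\ge\int_0^ru'S,\qquad \int_0^r\Pi(\widetilde S)\le\int_0^r\Pi(S).
\]
\end{lemma}
\begin{proof}
For $p\in[0,1]$, let $x_p\in[0,r]$ be such that $S_b>p$ on $(0,x_p)$ and $S_b\le p$ on $(x_p,r)$. Then $\int_0^rS_b\vee p=\int_0^{x_p}S_b+(r-x_p)p$. By \eqref{dom}, this is at most $\int_0^rS$ when $p=S(r+)$. It is at least $\int_0^rS$ when $p=1$. Choose $p\in[S(r+),1]$ that gives equality.

Then $\widetilde S$ is nonincreasing and dominant. If $p<S_b(r)$, we would have $\widetilde S=S_b$ on $(0,r)$ and $\widetilde S<S_b$ just to the right of $r$, contradicting dominance. So $p\ge S_b(r)$.

Next, $\int_0^x\widetilde S\le\int_0^xS$ on $[0,r]$, with equality at $r$. On $[0,x_p]$ this is \eqref{dom}. On $[x_p,r]$ the left side is affine, the right side is concave, and the inequality holds at both ends. The Hardy--Littlewood--P\'olya majorization inequality, applied to the convex function $\Pi$, now gives the second claim. Also $\int_x^r(\widetilde S-S)\ge0$ for all $x\in[0,r]$. This gives the first claim, because $u'$ is nonnegative, nondecreasing and integrable on $(0,r)$.
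\end{proof}

\begin{lemma}\label{jump}
In Case II the following hold.
\begin{enumerate}
\item[(i)] If $\theta>0$ and $c(\theta)>0$, then $c(\theta)>r$ and $S_\theta=s_\theta$ on $[c(\theta),\infty)$.
\item[(ii)] Let $\theta\ge0$ and $y\ge r$, and suppose $S_\theta=s_\theta$ a.e.\ on $(y,\infty)$. Then every nonincreasing $S:(0,\infty)\to[0,1]$ with $S\ge S_b$ on $(0,r)$ satisfies
\[
\int_0^y[h(x,S)+\theta S]\dd x\le\int_0^y[h(x,S_\theta)+\theta S_\theta]\dd x .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $c(\theta)$ is the smallest maximizer, $\Delta_\theta(c(\theta))>0$. So $S_\theta(x')<S_b(x')$ for some $x'\in(0,c(\theta))$ with $x'\ne r$. Lemma \ref{family}(ii) forces $x'>r$ and $s_\theta(x')<p_\theta$. Hence $S_\theta=s_\theta$ on $[x',\infty)$.

(ii) As $s_\theta$ is strictly decreasing, $G_\theta$ takes values in every interval $(y,y+\ep)$. Both integrals are continuous in $y$, so we may assume $y=G_\theta(z')>r$ for some $z'$. For $z>z'$ and $x\in[b(z)\wedge r,y]$, optimality at $z'$ gives
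\[
u(y)-u(x)\ge\eta_\theta(z')(y-x)\ge\eta_\theta(z)(y-x).
\]
For $z\le z'$ we have $G_\theta(z)\le y$. So, for every $z$, the point $G_\theta(z)\wedge y$ maximizes $u(x)-\eta_\theta(z)x$ over $[b(z)\wedge r,y]$.

Let $G$ be the $[0,\infty]$-valued quantile function of $S$. Then $G\ge b\wedge r$ a.e., and
\[
\int_0^y[h(x,S)+\theta S]\dd x=\int_0^1[u(G\wedge y)-\eta_\theta\cdot(G\wedge y)]\dd z .
\]
The same identity holds for $S_\theta$ and $G_\theta$, and the claim follows.
\end{proof}

We do not yet know that $G^*$ has finite cost, so we first compare on bounded intervals. If $c(0+)=\infty$, let $y_j=c(1/j)$. Otherwise let $y_j=c(0+)+j$. In both cases $y_j\to\infty$.

\begin{lemma}\label{verify}
There is a measurable function $\gamma(x,s)\ge0$, continuous in $s$, which for a.e.\ $x>c_\infty$ vanishes only at $s=S^*(x)$, such that
\begin{equation}\label{gap}
\int_0^{y_j}[h(x,S^*)-h(x,S)]\dd x\ge\int_0^{y_j}\gamma(x,S)\dd x
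\end{equation}
for all large $j$ and all dominant $S$.
\end{lemma}
\begin{proof}
For $\theta>0$, the number $c(\theta)\wedge y_j$ equals $c(\theta')$ for some $\theta'>0$. So Lemma \ref{touch} and Fubini's theorem give, for every finite $N>0$,
\begin{equation}\label{slack}
\int_0^{y_j}(\psi\wedge N)(S-S^*)\dd x=\int_0^N\int_0^{c(\theta)\wedge y_j}(S-S^*)\dd x\dd\theta\ge0 .
\end{equation}

\emph{Case I.} Where $\psi(x)<\infty$, let
\[
\gamma(x,s)=\max_{s'}\{h(x,s')+\psi(x)s'\}-h(x,s)-\psi(x)s,
\]
and let $\gamma=0$ elsewhere. Its stated properties follow from Lemma \ref{family}. Put $S^{(N)}(x)=S_{\psi(x)\wedge N}(x)$. This point belongs to $M(x,\psi(x)\wedge N)$, and $S^{(N)}\le S^*$ a.e. Hence, a.e.,
\[
h(x,S^{(N)})-h(x,S)\ge(\psi\wedge N)(S-S^*)+\gamma(x,S)\mathbf 1_{\{\psi\le N\}} .
\]
Integrate over $(0,y_j)$, use \eqref{slack}, and let $N\to\infty$. Since $S^{(N)}\to S^*$ a.e.\ and $|h|\le u'+\max|P|$, we obtain \eqref{gap}.

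\emph{Case II.} Let $\theta^*=\sup\{\theta\ge0:c(\theta)>0\}$. Suppose first that $\theta^*=\infty$. Then $c_\infty\ge r$ by Lemma \ref{jump}(i), so $b\ge r$ and $p_\theta=1$ for all $\theta$. On $(0,r)$ all the functions $S$, $S^*$ and $S_\theta$ equal $1$, and on $(r,\infty)$ we have $S_\theta=s_\theta$. The proof of Case I then applies without change.

Now let $\theta^*<\infty$. We claim that there is a finite $c^*\ge r$ such that
\begin{equation}\label{split}
\psi=\theta^*\ \text{ on }(0,c^*),\qquad
S_{\theta^*}(x)=s_{\theta^*}(x)\ \text{ and }\ S^*(x)=s_{\psi(x)}(x)\ \text{ for a.e. }x>c^* .
\end{equation}
If $\theta^*=0$, then $\psi\equiv0$. Since $s_0(\infty)=0<p_0$, any large $c^*$ works. If $\theta^*>0$, take $c^*=c(\theta^*-)$, which is at least $r$ by Lemma \ref{jump}(i). Then $\psi=\theta^*$ on $(0,c^*)$, and $\psi(x)<\theta^*$ for $x>c^*$. For such $x$ and any $\theta\in(\psi(x),\theta^*)$ we have $0<c(\theta)\le x$, so $S_\theta(x)=s_\theta(x)$ by Lemma \ref{jump}(i). Let $\theta$ tend to either end of this interval. Then \eqref{stheta} and Lemma \ref{family}(iii), applied to $\psi$ and to the constant $\theta^*$, give \eqref{split}.

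Let $y_j\ge c^*$, and suppose for the moment that $S\ge S_b$ on $(0,r)$. Use Lemma \ref{jump}(ii) on $(0,c^*)$, pointwise maximization on $(c^*,y_j)$, and then \eqref{slack}. This gives
\[
\int_0^{y_j}[h(x,S^*)-h(x,S)]\dd x\ge\int_0^{y_j}\psi\,(S-S^*)\dd x\ge0 .
\]
By Lemma \ref{loss}, the left side is then nonnegative for every dominant $S$. Applying this fact to the dominant function $(S+S^*)/2$ yields \eqref{gap} with
\[
\gamma(x,s)=\nu\Big[\Pi(s)+\Pi(S^*(x))-2\Pi\Big(\frac{s+S^*(x)}2\Big)\Big].
\]
This $\gamma$ has the stated properties because $\Pi$ is strictly convex.
\end{proof}

\begin{proposition}[Solution of the auxiliary problem]\label{auxsol}
\leavevmode
\begin{enumerate}
\item[(i)] If $C(G^*)<\infty$, then $G^*$ is optimal for \eqref{aux}.
\item[(ii)] If \eqref{aux} has a finite value $J^*$, then the a.e.\ limit of any a.e.\ convergent maximizing sequence is $G^*$. In particular, \eqref{aux} has no maximizer other than $G^*$.
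\end{enumerate}
\end{proposition}
\begin{proof}
(i) We have $G^*\in\cG_b$ by Lemma \ref{touch}. Let $j\to\infty$ in \eqref{gap}.

(ii) Let $S^j$ equal $S^*$ on $(0,y_j]$ and $S_b\wedge S^*(y_j)$ on $(y_j,\infty)$. It is nonincreasing and has finite cost. We have $S^j\ge S^*$ up to the first point after $y_j$ at which $S_b\le S^*(y_j)$, and $S^j=S_b$ from there on. So $S^j$ is dominant. Moreover,
\[
\int_{y_j}^\infty|h(x,S^j)|\dd x\le\int_{y_j}^\infty\Big[u'w(S_b)+\nu\Pi(S_b)+\sum_i\lambda_i(S_b-1+\alpha_i)^+\Big]\dd x\to0 .
\]
Hence $J^*\ge\limsup_j\int_0^{y_j}h(x,S^*)\dd x$, and \eqref{gap} gives
\[
J^*-J(G)\ge\int_0^\infty\gamma(x,S_G)\dd x\qquad\text{for all }G\in\cG_b .
\]
Let $\overline S$ be the survival function of the limit of a maximizing sequence. By Fatou's lemma, $\gamma(x,\overline S(x))=0$ a.e. Thus $\overline S=S^*$ a.e.\ on $(c_\infty,\infty)$. Both functions equal $1$ on $(0,c_\infty)$ by Lemma \ref{touch}.
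\end{proof}

\subsection{Lagrange multipliers and the main theorem}\label{sec:mult}

\begin{theorem}[Optimal solution of \eqref{Q} in Cases I and II]\label{main}
Suppose that Assumption \ref{ass} holds, and that we are in Case I or Case II.
\begin{enumerate}
\item[(i)] There is $z_{\max}\in[R,\infty]$ such that \eqref{Q} has an optimal solution if and only if $R\le\bz\le z_{\max}$. The solution is then unique. If $\nu_0=0$, then $z_{\max}=\infty$.
\item[(ii)] If $R<\bz\le z_{\max}$, there exist $\nu>0$ and $\lambda\in[0,\infty)^n$ such that the function $G^*=G^*_{\nu,\lambda}$ given by \eqref{Gtheta}--\eqref{Gstar} satisfies
\begin{equation}\label{kkt}
C(G^*)=\bz,\qquad K_{G^*}(\alpha_i)\ge k_i,\qquad\lambda_i\big(K_{G^*}(\alpha_i)-k_i\big)=0,\quad i=1,\dots,n.
\end{equation}
\item[(iii)] For any $\nu>0$ and $\lambda\in[0,\infty)^n$ that satisfy \eqref{kkt}, $G^*_{\nu,\lambda}$ is the optimal solution.
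\end{enumerate}
\end{theorem}
\begin{proof}
Suppose \eqref{kkt} holds and $G$ is feasible. By Proposition \ref{auxsol}(i),
\[
\cU(G)\le J(G)+\nu\bz-\lambda\cdot k\le J(G^*)+\nu\bz-\lambda\cdot k=\cU(G^*).
\]
This gives the optimality in (iii).

In Case I, $\cU(G)=\int_0^1u(G(z))\dd(-w(1-z))$ is strictly concave in $G$. Together with Lemma \ref{feas}, this settles existence and uniqueness at $\bz=R$ in both cases. From now on let $\bz>R$.

\emph{Step 1: the multipliers.} Regard the value of \eqref{Q} as a function of $(\bz,k)$. This function is concave. In Case I, this is seen by averaging quantile functions. In Case II, it is seen by averaging survival functions, in which $\cU$ and \eqref{dom} are linear and $C$ is convex. The function is finite near the given $(\bz,k)$, since a small constant can be added to a feasible solution of cost $R$. Let $v$ be its value at $(\bz,k)$ and let $(\nu,-\lambda)$ be a supergradient there. By monotonicity, $\nu\ge0$ and $\lambda\ge0$, and
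\begin{equation}\label{super}
\cU(G)\le v+\nu(C(G)-\bz)-\sum_i\lambda_i(K_G(\alpha_i)-k_i)\qquad\text{for all }G\in\cG_b .
\end{equation}

Suppose $\nu=0$. Taking $G=b\vee N$ and letting $N\to\infty$ gives $u(\infty)\le v<\infty$. But every feasible $G$ has $S_G\le\frac12$ beyond $x_1=r+\bz/\Pi(\frac12)$. Hence
\[
v\le u(\infty)-\big(1-w(\tfrac12)\big)\big(u(\infty)-u(x_1)\big)<u(\infty),
\]
a contradiction. So $\nu>0$.

By \eqref{super}, $J\le J^*:=v-\nu\bz+\lambda\cdot k$ on $\cG_b$. For any $G\in\cG$ we have $\cU(G)-\nu C(G)\le J(G\vee b)+\nu C(b)$. Therefore $V(\nu)<\infty$ and $\nu\ge\nu_0$.

\emph{Step 2: identification.} Let $(G_j)$ be a maximizing sequence for \eqref{Q} that converges as in Lemma \ref{compact}. By \eqref{super},
\[
C(G_j)\to\bz,\qquad\lambda_i(K_{G_j}(\alpha_i)-k_i)\to0,\qquad J(G_j)\to J^* .
\]
By Proposition \ref{auxsol}, the limit is $G^*=G^*_{\nu,\lambda}$, and $J(G^*)=J^*$. Thus $G^*$ is feasible and satisfies the last two conditions in \eqref{kkt}. With $d=\bz-C(G^*)\ge0$, the identity $J(G^*)=J^*$ reads $\cU(G^*)=v-\nu d$.

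If $d=0$, then $G^*$ is optimal. Conversely, any optimal solution can be used as a constant maximizing sequence. It therefore equals $G^*$, and $d=0$. This proves uniqueness, and it proves \eqref{kkt} whenever an optimal solution exists.

\emph{Step 3: the threshold.} Suppose $d>0$. Lemma \ref{compact} gives $v\le\cU(G^*)+\nu_0d$, so $\nu=\nu_0$. In particular, $\nu_0>0$.

We show that no budget $z'>C(G^*)$ admits an optimal solution. Let $G'$ be one, so that $C(G')=z'$. Since $z'>R$, Step 1 applies at $z'$ and gives a budget multiplier $\nu'\ge\nu_0$. Inequality \eqref{super} at $z'$, applied to $G^*$, yields
\[
\cU(G^*)\le\cU(G')-\nu_0\big(z'-C(G^*)\big).
\]
Also $\lambda_iK_{G'}(\alpha_i)\ge\lambda_ik_i=\lambda_iK_{G^*}(\alpha_i)$. As $\nu=\nu_0$, we get $J(G')\ge J(G^*)=J^*$. Proposition \ref{auxsol}(ii) then forces $G'=G^*$, which contradicts $C(G')>C(G^*)$.

The feasible budgets with no optimal solution therefore form a union of open half-lines contained in $(R,\infty)$. This union is empty if $\nu_0=0$. Writing it as $(z_{\max},\infty)$ completes the proof.
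\end{proof}

\begin{remark}\label{kernel}
For expected utility without risk constraints, thresholds of this kind go back to Jin, Xu and Zhou \cite{JXZ08}. In Case I, the proofs use only that $q$ is positive, continuous, strictly decreasing and integrable, with $q(1-)=0$. We use Theorem \ref{main} for such a $q$ below.
\end{remark}

\subsection{The remaining cases}\label{sec:rest}

Now let $r>0$, and let $w$ and $n$ be arbitrary. We make two reductions.

The first absorbs the $n$ isolated constraints into the benchmark. For $m$ in the box $\mathcal M=\prod_i[\kappa_i,\ \bz/\Pi(1-\alpha_i)]$, define $b_m$ by
\[
K_{b_m}(\alpha)=\max\Big\{K_b(\alpha),\ \max_i\,[k_i+m_i(\alpha-\alpha_i)]\Big\}.
\]
The right side is convex and nondecreasing, and it vanishes at $0$. Also $b_m\le b\vee\max_im_i$, so $b_m\in\cG$. If $C(b_m)\le\bz$, let $(Q_m)$ denote problem \eqref{Q} with benchmark $b_m$ and $n=0$.

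The second applies when $n=0$, and fixes the probability $p$ of reaching the reference point. For $p\in(0,1]$ with $p\ge S_b(r)$, put
\begin{gather*}
u_p(x)=w(p)\big(u(r+x)-u(r)\big),\qquad w_p(s)=\frac{w(ps)}{w(p)},\qquad q_p(z)=p\,q(1-p+pz),\\
\bz_p=\bz-\int_0^r\Pi(S_b\vee p)\dd x,\qquad e_p=\frac1p\int_0^r(p-S_b)^+\dd x,
\end{gather*}
and define the quantile function $b^p$ by
\[
K_{b^p}(\alpha)=\Big(\int_0^\alpha\big(b(1-p+pz)-r\big)^+\dd z-e_p\Big)^+ .
\]
The data $(u_p,w_p,q_p,b^p,\bz_p)$ define a problem $(Q^p)$ in Case I with $n=0$. If $\nu_0=0$, the same is true for $(Q^p)$, by Lemma \ref{test}. So, when $(Q^p)$ is feasible, Theorem \ref{main} gives its unique solution $\Gamma^p$. This is $b^p$ at the minimal budget, and is given by \eqref{Gstar} otherwise. Let $G^p$ be the quantile function whose survival function is $S_b(x)\vee p$ for $x<r$ and $pS_{\Gamma^p}(x-r)$ for $x\ge r$.

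\begin{theorem}[Optimal solution of \eqref{Q} for S-shaped utility]\label{general}
Let $r>0$, $\nu_0=0$ and $\bz\ge R$.
\begin{enumerate}
\item[(i)] Let $n\ge1$. The value of $(Q_m)$ attains its maximum over $\{m\in\mathcal M:C(b_m)\le\bz\}$. The optimal solutions of \eqref{Q} are exactly the optimal solutions of $(Q_m)$ for the maximizing $m$. If $w(s)=s$, each $(Q_m)$ has a unique solution, which is $b_m$ if $C(b_m)=\bz$ and is given by \eqref{Gstar} otherwise.
\item[(ii)] Let $n=0$ and $\bz>R$. Then $\cU(G^p)$ attains its maximum over those $p$ for which $(Q^p)$ is feasible, and $G^p$ is optimal for \eqref{Q} for every maximizing $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, \eqref{Q} has an optimal solution by Lemma \ref{feas}.

(i) A feasible solution of $(Q_m)$ is feasible for \eqref{Q}, because $K_{b_m}\ge K_b$ and $K_{b_m}(\alpha_i)\ge k_i$. Conversely, let $G$ be feasible for \eqref{Q} and put $m_i=G(\alpha_i)$. Then $m\in\mathcal M$, and convexity gives
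\[
K_G(\alpha)\ge K_G(\alpha_i)+m_i(\alpha-\alpha_i)\ge k_i+m_i(\alpha-\alpha_i).
\]
So $K_G\ge K_{b_m}$ and $C(b_m)\le C(G)\le\bz$. The feasible set of \eqref{Q} is thus the union of those of the problems $(Q_m)$, which proves the first two claims. The last one follows from Lemma \ref{feas}(iii) and Theorem \ref{main} in Case II.

(ii) Let $S$ equal $S_b\vee p$ on $(0,r)$ and $pS_\Gamma(\cdot-r)$ on $[r,\infty)$, where $\Gamma\ge0$ is a quantile function. Then $S$ is dominant if and only if
\[
\int_0^xS_\Gamma\ge\int_0^x\frac{S_b(r+t)}p\dd t-e_p\quad\text{for all }x\ge0 .
\]
The function $S_b(r+\cdot)/p$ is the survival function of $z\mapsto(b(1-p+pz)-r)^+$. By \eqref{conj}, the last condition therefore says that $K_\Gamma\ge K_{b^p}$. By \eqref{layer}, the utility and the cost of $S$ on $(r,\infty)$ are those of $\Gamma$ in $(Q^p)$. Hence $G^p$ is the best feasible solution of this form for the given $p$.

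By Lemma \ref{loss}, some optimal solution has survival function $S_b\vee p$ on $(0,r)$ and at most $p$ on $(r,\infty)$, with $p\ge S_b(r)$. If $p=0$, this solution is $b$, which contradicts Lemma \ref{feas}(ii) because $\bz>C(b)$. So $p>0$ and the solution has the form above.
\end{proof}

\subsection{Optimal solution for \eqref{dyn}}

\begin{proposition}[Optimal wealth and strategy]
The optimal terminal wealths for \eqref{dyn} are exactly
\[
X^*(T)=L(T)+\ell+G(1-F_\rho(\rho)),
\]
where $G$ is optimal for \eqref{Q}. For such a $G$, let $\rho_{t,T}=\rho(T)/\rho(t)$ and
\[
f(t,y)=\E\big[\rho_{t,T}\big(\ell+G(1-F_\rho(y\rho_{t,T}))\big)\big].
\]
Then, for $0<t<T$, the optimal wealth is $X^*(t)=f(t,\rho(t))-D(t)+L(t)$, and
\[
\pi^*(t)=(\sigma^\top)^{-1}\big[-\rho(t)f_y(t,\rho(t))\,\xi-\sigma_DD(t)+\sigma_LL(t)\big].
\]
\end{proposition}
\begin{proof}
The first claim follows from the rearrangement inequality and Lemma \ref{feas}(ii). Since the budget binds, $\rho(t)Z^*(t)$ is a martingale, so $Z^*(t)=f(t,\rho(t))$.

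For $0<t<T$, the variance of $\log(y\rho_{t,T})$ is smaller than that of $\log\rho$. Its density and the derivatives of that density in $(t,y)$ are therefore dominated, locally uniformly, by a multiple of the density of $\log\rho$. As $C(G)<\infty$, the function $f$ is smooth. Apply It\^o's formula and compare the diffusion term with that in \eqref{dZ}.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{One TVaR constraint with probability weighting.}
Let $r=0$, $B=0$ and $n=1$. Then $c(\theta)=0$ for all $\theta>0$. For $R<\bz\le z_{\max}$, the optimal surplus is
\[
Z^*(T)=\ell+I\big(\delta_0'(w(F_\rho(\rho)))\big),
\]
where $\delta_0$ is the convex envelope of $\nu\Pi(w^{-1}(t))-\lambda(w^{-1}(t)-1+\alpha_1)^+$.

If $w(s)=s$ and $\lambda>0$, this function is convex apart from one concave kink. The envelope bridges the kink by a segment, which produces the plateau in \cite[Theorem 4.4]{MXY23}. The upper budget bound in that theorem, when finite, admits an optimal solution by \cite[Theorem 4.1]{MXY23}. It is therefore at most $z_{\max}$, and Theorem \ref{main} covers the whole range of budgets below it.

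\paragraph{All confidence levels with concave expected utility.}
Let $r=0$, $w(s)=s$ and $n=0$. For $R<\bz\le z_{\max}$, Theorem \ref{main} gives
\[
Z^*(T)=\ell+\sup_{\theta\ge0}\min\{I(\nu\rho-\theta),c(\theta)\}.
\]
For $\theta>0$, the cap $c(\theta)$ is the smallest maximizer of
\[
x\mapsto\E[B\wedge x]-\E[I(\nu\rho-\theta)\wedge x],
\]
and $\nu$ is fixed by the budget. No restriction is placed on how often the quantiles of $B$ and of the Merton payoff cross.

\paragraph{One TVaR constraint with S-shaped utility.}
Let $r>0$, $w(s)=s$, $B=0$, $n=1$, $\kappa_1>0$ and $\nu_0=0$. Then $b_m$ equals $m$ on $(\alpha_1-k_1/m,1)$ and $0$ elsewhere. For this benchmark, $\Delta_\theta$ is convex on $[0,m]$ and nonincreasing afterwards, so $c(\theta)\in\{0,m\}$ for $\theta>0$. By \eqref{Sstar}, the solution of $(Q_m)$ for $C(b_m)<\bz$ is
\[
\max\{G_0,\ \min\{G_{\theta^*},m\}\},\qquad\theta^*=\sup\{\theta\ge0:c(\theta)>0\},
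\]
with $G_\infty=\infty$. If $m\le r$, then $\theta^*=0$ by Lemma \ref{jump}(i). So, as $\rho$ increases, every optimal $Y$ passes through the following values, on intervals that may be empty:
\[
\begin{array}{ll}
I(\nu\rho),\quad m,\quad I(\nu\rho-\theta^*),\quad 0&\qquad\text{if }m>r;\\[2pt]
I(\nu\rho),\quad m,\quad 0&\qquad\text{if }m\le r.
\end{array}
\]

The second pattern does occur, and it shows why one cannot simply replace $u$ by its concave envelope. By \cite[Lemma 3.3]{MXY23}, the only feasible quantile at $\bz=R$ takes two values, $0$ and some $m_0>0$. Suppose that $m_0<r$ and that $u$ is strictly convex on $[0,r]$. By Lemma \ref{compact}, feasible quantiles converge to this one as $\bz\downarrow R$. Hence, for all $\bz$ close to $R$, every optimal $Y$ lies in $(0,r)$ with positive probability. The concave envelope exceeds $u$ on that interval, so the concavified problem has a strictly larger value.

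\section{Conclusion}\label{sec:end}

We studied a DC pension problem with a floor, a TVaR constraint at every level relative to a benchmark, and finitely many further TVaR constraints. An upper envelope of capped payoffs solves it for concave rank-dependent utility, and for S-shaped expected utility when there are no further constraints. When $\nu_0=0$, the other cases of the model reduce to this formula and a finite-dimensional maximization, which we do not claim to be concave.

Weighting of losses remains open. Lemma \ref{loss} uses that the objective is linear in the survival function below the reference point, so an inverse-S weighting of losses would need a different argument.

\end{document}
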